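# An Exact Criterion for Decentralized Feedback to Preserve Global Convergence in Reciprocal Bivirus SIS Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single population bivirus SIS model, feedback on the healing rate can replace competitive exclusion by coexistence. We determine which decentralized feedback laws keep the outcome on a network independent of the initial outbreak. The networks are reciprocal, a class containing all pairs of undirected layers with homogeneous healing rates, and one nongeneric tie between the viruses is excluded. Let each node apply a given law to each virus, with an arbitrary attenuation of its measurements. A single equilibrium then attracts every outbreak of both viruses, on every such network, if and only if the law satisfies an explicit scalar differential inequality. If the inequality fails, the feedback creates at least $2^m$ stable equilibria on some $2m$-node network that has a single attractor without control. For proportional feedback, the exact gain margin is $(51+5\sqrt{145})/16\approx6.95$ times the healing rate. There is no gain limit when all nodes use the same relative gain, and the single population bifurcation picture then extends to reciprocal networks of any size.

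## I. Introduction

The bivirus susceptible-infected-susceptible (SIS) model describes two viruses that compete for hosts in a network of populations [3], [4]. For generic parameters almost every trajectory converges [3]. Several stable equilibria may however be present, so that the long-term outcome depends on where the outbreak began [5], [6].

For one virus, a decentralized controller that raises each healing rate with the local infected fraction lowers the endemic equilibrium and leaves it globally attractive [2]. Gracy, Ye and Anderson [1] introduced these controllers into the bivirus model. Their simplest instance is

$$\dot x=[(1-x-y)b^1-\delta^1-\alpha x]x,\qquad \dot y=[(1-x-y)b^2-\delta^2]y, \tag{1}$$

where $x,y$ are the infected fractions and $b^1/\delta^1>b^2/\delta^2>1$. They showed that raising the gain $\alpha$ transfers stability from the virus 1 equilibrium to a coexistence equilibrium, through a transcritical bifurcation. For networks they established monotonicity, and proved that feedback cannot stabilize an unstable boundary equilibrium. The attractivity of coexistence on networks was explored by simulation.

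This leaves a basic design question. Which feedback laws can be deployed, without knowledge of the network, with a guarantee that the closed loop has only one outcome? We answer it for reciprocal networks. Some structural hypothesis is unavoidable, because no law gives this guarantee on all directed networks (Proposition 2).

Suppose that observing an infected fraction $z$ multiplies the healing rate by $F(z)=1+g(z)$, and that each node detects an unknown fraction of its cases. Apart from a nongeneric tie between the viruses, the guarantee holds **if and only if**

$$\frac{zF'(z)}{F(z)}\ \ge\ \frac{2}{27}\left[F(z)-9+\sqrt{\frac{(F(z)+3)^3}{F(z)}}\,\right]\qquad(0\le z\le1). \tag{C}$$

This is Theorem 1. Proportional feedback passes the test up to a relative gain of about $6.95$. A law that saturates at a positive level fails it, however weak the law is. Whenever the test fails, two nodes suffice to produce bistability, and $2m$ nodes produce $2^m$ stable equilibria.

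Theorem 2 gives the exact criterion when only one virus is controlled and each node either applies the law unattenuated or abstains. Theorem 3 treats coordinated feedback. It shows in particular that proportional feedback can remove the multistability of undirected networks with heterogeneous healing rates. It also yields the network version of the bifurcation in (1), with both viruses controlled (Corollary 2).

The closest epidemic work is [7], which studies nonlinear recovery on undirected graphs by monotone systems methods but does not establish uniqueness of coexistence. The closest method is that of He and Ni [8], who proved stability of coexistence in Lotka–Volterra diffusion systems through a cubic identity. It has been extended to patches [9], nonlocal dispersal [10] and variable coefficients [11], [12], giving sufficient conditions. For zero feedback, our local argument is a direct adaptation of theirs. With feedback we replace their test function by a convex kernel, and a matching construction shows that the resulting condition cannot be weakened.

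*Outline of paper:* Section II sets up the model. Section III constructs the multistable networks, starting from two populations. Section IV proves the convergence results, and Section V concludes.

*Notation:* For vectors, $a\ge b$ and $a\gg b$ denote entrywise weak and strict inequality, and $a>b$ means $a\ge b$, $a\ne b$. We write $X=\operatorname{diag}(x)$, and similarly $Y$ and $S$. The spectral radius and spectral abscissa of $M$ are $\rho(M)$ and $\lambda(M)$. If $M$ is irreducible and Metzler, then $\lambda(M)$ is a simple eigenvalue with positive left and right (Perron) eigenvectors. In that case $M\zeta>0$ with $\zeta\gg0$ implies $\lambda(M)>0$, while $\lambda(M)<0$ implies that $-M^{-1}$ is entrywise positive.

## II. Model

Let $x_i$ and $y_i$ be the fractions of population $i\in\{1,\dots,n\}$ infected with viruses 1 and 2, and let $s_i=1-x_i-y_i$. The closed loop of [1] is

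$$\begin{aligned}\dot x_i&=s_i(B^1x)_i-[\delta_i^1+h_i^1(x_i)]x_i,\\ \dot y_i&=s_i(B^2y)_i-[\delta_i^2+h_i^2(y_i)]y_i,\end{aligned} \tag{2}$$

on $\mathcal D=\{(x,y):x,y,s\ge0\}$. Write $B^k=[b^k_{ij}]$, $D^k=\operatorname{diag}(\delta_i^k)$ and $H^k(x)=\operatorname{diag}(h_i^k(x_i))$. The following assumptions apply throughout.

**Assumption 1.** For $k=1,2$, all $\delta_i^k$ are positive, $B^k$ is nonnegative and irreducible, and $\lambda(B^k-D^k)>0$.

**Assumption 2.** Each $h_i^k$ is a *law*, meaning a smooth nondecreasing function on $[0,1]$ that vanishes at $0$.

For perturbation arguments we extend the laws smoothly beyond $[0,1]$. Let $f$ be the vector field of (2) and $J$ its Jacobian. Put $T=\operatorname{diag}(I,-I)$ and $\hat J=TJT$. For states $\xi=(x,y)$ and $\xi'$, write $\xi\le_K\xi'$ if $T\xi\le T\xi'$, and define $\ll_K$ likewise. The next lemma collects known facts; see [1, Section II], [2, Theorem 4] and [13, Chapter 3].

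**Lemma 1.**

(i) The set $\mathcal D$ is positively invariant. A virus present initially is present at every node at all later times. At an equilibrium, $s\gg0$, and each of $x,y$ is either zero or $\gg0$.

(ii) The single virus system obtained by setting $y=0$ has a unique nonzero equilibrium $\tilde x$. It attracts every $x(0)\neq0$, and its Jacobian is Hurwitz. The same holds for virus 2, with equilibrium $\tilde y$.

(iii) The matrix $\hat J$ is Metzler on $\mathcal D$ and irreducible in its interior. The flow preserves $\le_K$. If $f(\xi)\ge_K0$ (resp. $\le_K0$), the trajectory from $\xi$ increases (resp. decreases) in this order to an equilibrium.

The boundary equilibria are $E_1=(\tilde x,0)$ and $E_2=(0,\tilde y)$. Interior equilibria are called *coexistence equilibria*. The invasion numbers are

$$\mathcal R_1=\rho\big((I-\tilde Y)(D^1)^{-1}B^1\big),\qquad \mathcal R_2=\rho\big((I-\tilde X)(D^2)^{-1}B^2\big).$$

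The sign of $\mathcal R_2-1$ is that of $\lambda((I-\tilde X)B^2-D^2)$. Hence $J(E_1)$ is Hurwitz exactly when $\mathcal R_2<1$, and symmetrically for $E_2$.

**Definition 1.** System (2) is *monostable* if $\max(\mathcal R_1,\mathcal R_2)>1$ and every trajectory with $x(0)\ne0$ and $y(0)\neq0$ converges to

- $E_1$, when $\mathcal R_2\le1$;
- $E_2$, when $\mathcal R_1\le1$;
- a unique, exponentially stable coexistence equilibrium, when $\mathcal R_1,\mathcal R_2>1$.

**Definition 2.** The network is *reciprocal* if there are $N_1,\dots,N_n>0$ with

$$N_ib^k_{ij}/\delta_i^k=N_jb^k_{ji}/\delta_j^k\qquad\text{for all }i,j,k.$$

It is *nondegenerate* if the single virus equilibria $\bar x,\bar y$ of the uncontrolled system differ.

Two arbitrary undirected layers, with one healing rate for each virus, form a reciprocal network. This is the setting of [4]. The weights $N_i$ allow populations of unequal size. Nondegeneracy excludes the tie $\bar x=\bar y$, in which the uncontrolled system has $\mathcal R_1=\mathcal R_2=1$ and a whole segment of equilibria.

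**Definition 3.** A law $g$ is *safe* if (2) with $h_i^k(z)=\delta_i^k\,g(\gamma_i^kz)$ is monostable for every nondegenerate reciprocal network and all $\gamma_i^k\in[0,1]$.

Here $\gamma_i^k$ is the fraction of cases detected, and $\gamma_i^k=0$ means no control.

For a law $g$ and a point $z$, put $F=1+g(z)$ and $e=zg'(z)/F$. The maximum of $(1-w)(Fw^2-1)$ on $[0,1]$ is attained at $w=(1+\sqrt{1+3/F})/3$, and it equals the right side of (C). Thus (C) is equivalent to

$$Fw^2(1-w)\le 1+e-w\qquad(0\le z,w\le1). \tag{3}$$

We also need the following weaker condition, in which $r=1+e-w$:

$$z^2Fw^2(1-w)\le r\,[z+(1-z)r]^2\qquad(0<z<1,\ 0\le w\le1). \tag{C$_1$}$$

Under either condition, $e=0$ at a point $z\in(0,1)$ forces $F=1$ there. To see this, divide by $1-w$ and let $w\uparrow1$.

Finally, we record a convenient form of the Jacobian. At a coexistence equilibrium define

$$P_{ij}=\frac{b^1_{ij}x_j}{(B^1x)_i},\quad Q_{ij}=\frac{b^2_{ij}y_j}{(B^2y)_i},\quad e_i=\frac{x_i(h_i^1)'(x_i)}{\delta_i^1+h_i^1(x_i)},\quad d_i=\frac{y_i(h_i^2)'(y_i)}{\delta_i^2+h_i^2(y_i)}.$$

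The matrices $P$ and $Q$ are stochastic and irreducible.

**Lemma 2.** For $u,v\in\mathbb R^n$ put $\theta_i=(x_iu_i-y_iv_i)/s_i$. The entries of $\hat J\binom{Xu}{Yv}$ are positive multiples of

$$(Pu)_i-(1+e_i)u_i-\theta_i\qquad\text{and}\qquad(Qv)_i-(1+d_i)v_i+\theta_i. \tag{4}$$

*Proof:* The $i$th entry is

$$s_i(B^1Xu)_i-[\delta_i^1+h_i^1(x_i)](1+e_i)x_iu_i-(B^1x)_i(x_iu_i-y_iv_i).$$

Divide by $s_i(B^1x)_i=[\delta_i^1+h_i^1(x_i)]x_i$. The entries for virus 2 are treated in the same way. $\square$

## III. The Two Population Case

### A. An illustrative example

Take $D^1=D^2=I$ and

$$B^1=\begin{bmatrix}0&320\\4&1\end{bmatrix},\qquad B^2=\begin{bmatrix}0&20\\1/4&35/8\end{bmatrix}.$$

This network is reciprocal, with $N=(1,80)$. Without control, the virus 1 trajectory from $(0.99,0.8)$ increases, so $\bar x\ge(0.99,0.8)$. The row sums of $(I-\bar X)B^2$ are then below $1$, so $\mathcal R_2<1$. By Theorem 1 below, virus 1 wins from every interior initial state.

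Now apply $h_1^1(z)=52z$ and no other control. The point $x=(3/4,3/4)$, $y=(1/8,1/20)$ is an equilibrium, at which

$$\hat J=\begin{bmatrix}-319&40&240&0\\0.8&-4.55&0&3.75\\1&0&-2&2.5\\0&0.25&0.05&-0.375\end{bmatrix}.$$

For $\zeta=(100,65,123,59)^\top$ we obtain $\hat J\zeta=(220,5.5,1.5,0.275)^\top\gg0$. The equilibrium is therefore unstable. By Lemma 1(iii), small displacements along $T\zeta$ and $-T\zeta$ lead to different limits. One local controller has made the outcome depend on the initial state.

### B. Formal analysis

**Lemma 3.** Suppose that $\lambda(J)>0$ at a coexistence equilibrium. There are arbitrarily small increases of the diagonal entries of $B^1,B^2$ after which the network is nondegenerate and (2) has two equilibria with Hurwitz Jacobians.

*Proof:* Let $\xi^*$ be the equilibrium and $\zeta$ the right Perron vector of $\hat J$. For small $\varepsilon>0$, the interior points $\xi_\pm=\xi^*\pm\varepsilon T\zeta$ satisfy $f(\xi_-)\ll_K0\ll_Kf(\xi_+)$. These inequalities survive small parameter changes.

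Let $\beta\in\mathbb R^{2n}$ list the diagonal entries. In the interior of $\mathcal D$ we have $f=\operatorname{diag}(SX,SY)(\beta-\Gamma(x,y))$, where $\Gamma$ is smooth and independent of $\beta$. By Sard's theorem, for almost every $\beta$ all coexistence equilibria have nonsingular Jacobians.

Moreover, $\mathcal R_k$ is strictly increasing in $b_{11}^k$, and $\bar x=\bar y$ holds for at most one value of $b^2_{11}$ when the other parameters are fixed. We can therefore choose the increase so that also $\mathcal R_1,\mathcal R_2\ne1$ and $\bar x\neq\bar y$.

The trajectory $\xi(t)$ from $\xi_+$ increases to an equilibrium $\xi_\infty$, which is either a coexistence equilibrium or $E_1$. In the first case set $\omega(t)=T(\xi_\infty-\xi(t))$ and $M=\hat J(\xi_\infty)$. In the second set $\omega(t)=y(t)$ and $M=(I-\tilde X)B^2-D^2$. In both cases $\omega(t)>0$, $\omega(t)\to0$ and $\dot\omega=(M+o(1))\omega$. Multiplication by the left Perron vector of $M$ shows that $\lambda(M)\le0$. Our choice of $\beta$ excludes equality, so $J(\xi_\infty)$ is Hurwitz.

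The same argument applies to $\xi_-$. The two limits differ because $\xi_-\ll_K\xi_+$. $\square$

To use the lemma, we prescribe an equilibrium and recover the network from it. Given an interior point $(x,y)$ and irreducible stochastic matrices $P,Q$, define

$$b_{ij}^1=\frac{[\delta_i^1+h_i^1(x_i)]x_iP_{ij}}{s_ix_j},\qquad b_{ij}^2=\frac{[\delta_i^2+h_i^2(y_i)]y_iQ_{ij}}{s_iy_j}. \tag{5}$$

Then $(x,y)$ is an equilibrium with the prescribed $P$ and $Q$. Assumption 1 holds because $(B^1-D^1)x\gg0$ and $(B^2-D^2)y\gg0$.

**Proposition 1.** Let the law $g$ violate (C$_1$). For each $m\ge1$ there is a nondegenerate reciprocal network with $2m$ nodes and unit healing rates with the following property. Applying $g$ to virus 1 at $m$ of the nodes, with no other control, gives at least $2^m$ exponentially stable equilibria in $\mathcal D$.

*Proof:* Let (C$_1$) fail at $(z,w)$. Then $0<w<1$ and $r>0$. Start with $m=1$, and let node 1 be the controlled node. Set

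$$x_1=z,\quad y_1=s_1=\frac{1-z}2,\quad u=(1,w),\quad v_1=\frac{z+s_1r}{y_1},\quad v_2=v_1+r.$$

Since $y_1v_2=z+(1-z)r$, the failure of (C$_1$) reads $z^2Fw^2(1-w)>ry_1^2v_2^2$. Hence there is $\ell\in(0,w/v_2)$ with

$$\ell^2z^2F(1-w)>ry_1^2. \tag{6}$$

Put $x_2=\varepsilon$ and $y_2=\ell\varepsilon$. Then $\theta_1=-r$ and $\theta_2=\varepsilon(w-\ell v_2)/s_2>0$. Define

$$p=\frac{\theta_2}{1-w},\quad q=\frac{p\,y_1^2}{\ell^2z^2F},\quad P=\begin{bmatrix}0&1\\p&1-p\end{bmatrix},\quad Q=\begin{bmatrix}0&1\\q&1-q\end{bmatrix},$$

with $\varepsilon$ so small that $p,q<1$. The network (5) is reciprocal, because

$$\frac{b_{12}^1}{b_{21}^1}=\frac{z^2Fs_2}{\varepsilon^2s_1p}=\frac{y_1^2s_2}{\ell^2\varepsilon^2s_1q}=\frac{b_{12}^2}{b_{21}^2}.$$

The four quantities (4) equal $0$, $0$, $0$ and $\theta_2-qr$. The last is positive by (6), so $\lambda(J)>0$. Lemma 3 now gives two stable equilibria, and changing diagonal entries preserves reciprocity.

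For general $m$, take $m$ copies of this network. Join the copies of node 2 to one another, in both layers, by undirected edges of weight $\nu>0$. The result is irreducible and reciprocal. Its uncontrolled single virus equilibria are copies of those of the two-node network with $b_{22}^k$ increased by $(m-1)\nu$. It is therefore nondegenerate for small $\nu$.

At $\nu=0$ there are $2^m$ product equilibria with Hurwitz Jacobians. For small $\nu$, each continues to an exponentially stable equilibrium that attracts a fixed neighborhood of the original one. This neighborhood meets the closed, positively invariant set $\mathcal D$, so the continued equilibrium lies in $\mathcal D$. $\square$

Without reciprocity, every choice of laws fails on some network.

**Proposition 2.** For $n=2$, any healing rates and any four laws, there are $B^1,B^2$ for which (2) has two exponentially stable equilibria.

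*Proof:* Use (5) with $x=(\varepsilon^2,\varepsilon)$, $y=(\varepsilon,\varepsilon^2)$, $P_{12}=Q_{21}=\varepsilon/2$ and $P_{21}=Q_{12}=1/2$. Take $u=(2,1)$ and $v=(1,2)$. Then $\theta_2=-\theta_1=\varepsilon+O(\varepsilon^2)$, while $e_1,d_2=O(\varepsilon^2)$ and $e_2,d_1=O(\varepsilon)$. Two of the quantities (4) equal $\varepsilon/2+O(\varepsilon^2)$, and the other two equal $1/2+O(\varepsilon)$. Thus $\lambda(J)>0$ for small $\varepsilon$, and Lemma 3 applies. $\square$

## IV. Equilibria Stability Analysis for the General Case

### A. From local stability to global convergence

Let $\Sigma_\tau$ denote (2) with $B^2$ replaced by $\tau B^2$, for any $\tau>0$.

**Lemma 4.** Suppose that $\lambda(J)\le0$ at every coexistence equilibrium of every $\Sigma_\tau$, with strict inequality when $\tau=1$. Then (2) is monostable.

*Proof:* Let $\mathcal C$ be the set of $(x,y,\tau)$ such that $(x,y)$ is a coexistence equilibrium of $\Sigma_\tau$.

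*Step 1: $\mathcal C$ consists of monotone arcs.* The linearized equilibrium equations are

$$\hat J\binom{-x'}{y'}=-\tau'\binom{0}{SB^2y}.$$

If $\lambda(J)<0$, their solutions are the multiples of one with $\tau'=1$ and $x'\ll0\ll y'$. If $\lambda(J)=0$, multiplication by the left Perron vector gives $\tau'=0$, and the solutions are again the multiples of one with $x'\ll0\ll y'$.

By the implicit function theorem, each point of $\mathcal C$ lies on a unique maximal arc parametrized by $a=\mathbf 1^\top y$. Along it $x$ decreases, $y$ increases and $\tau$ is nondecreasing. Also $d\tau/da>0$ wherever $\tau=1$.

*Step 2: the ends of an arc.* On $\mathcal C$, the equilibrium equations give

$$\lambda\big(SB^1-D^1-H^1(x)\big)=0,\qquad\lambda\big(\tau SB^2-D^2-H^2(y)\big)=0. \tag{7}$$

The second identity bounds $\tau$ away from zero. If $\tau\to\infty$ along an arc, then, since $y$ increases, the equilibrium equation for $y$ forces $s\to0$. This contradicts the first identity.

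Each end of an arc therefore converges to an equilibrium, which by maximality is not a coexistence equilibrium. At the lower end $x\gg0$, so the limit is $(\tilde x,0,\tau_-)$. At the upper end it is $(0,y^\dagger,\tau_+)$ with $y^\dagger\gg0$. Passing to the limit in (7) gives

$$\tau_-=1/\mathcal R_2,\qquad\rho\big((I-Y^\dagger)(D^1)^{-1}B^1\big)=1. \tag{8}$$

*Step 3: there is exactly one arc.* As in bifurcation from a simple eigenvalue [14], write $y=a\eta$ with $\mathbf 1^\top\eta=1$ and divide the equation for $y$ by $a$. At $a=0$ the resulting equations have the solution $(x,\eta,\tau)=(\tilde x,\eta_0,1/\mathcal R_2)$. Here $\eta_0$ is the normalized Perron vector of $M=\mathcal R_2^{-1}(I-\tilde X)B^2-D^2$, and $\lambda(M)=0$.

The derivative with respect to $(x,\eta,\tau)$ is block triangular. Its diagonal blocks are the Hurwitz single virus Jacobian and

$$\begin{bmatrix}M&(I-\tilde X)B^2\eta_0\\ \mathbf 1^\top&0\end{bmatrix}.$$

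The latter is nonsingular. Indeed, the left Perron vector of $M$ shows that a null vector has last entry zero, and the last row then excludes nonzero multiples of $(\eta_0,0)$.

For each small $a>0$ there is thus exactly one nearby solution, and it gives a point of $\mathcal C$. On every arc $y/a\to\eta_0$ as $a\downarrow0$, because each limit point is a normalized null vector of $M$. Hence $\mathcal C$ is a single arc.

It follows that (2) has at most one coexistence equilibrium, and that if it has one then $\tau_-<1<\tau_+$. Step 1 also excludes $\tau_-=\tau_+=1$. If $\tau_+>1$, the virus 2 vector field of $\Sigma_{\tau_+}$ is $\gg0$ at $(0,\tilde y)$. Then $y^\dagger\gg\tilde y$, and (8) gives $\mathcal R_1>1$. Therefore a coexistence equilibrium requires $\mathcal R_1,\mathcal R_2>1$, and $\mathcal R_2\le1$ implies $\mathcal R_1>1$.

*Step 4: convergence.* Consider a trajectory with both viruses present. Comparison with the single virus systems gives $\limsup x(t)\le\tilde x$ and $\limsup y(t)\le\tilde y$.

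Suppose that $\mathcal R_1>1$. Choose $\kappa>1$ such that $\kappa\tilde y\ll\mathbf 1$ and $(I-\kappa\tilde Y)B^1-D^1$ has positive spectral abscissa. Let $\zeta$ be its right Perron vector. Then $f(\varepsilon\zeta,\kappa\tilde y)\ge_K0$ for all small $\varepsilon>0$. At some positive time our trajectory is $\ge_K(\varepsilon\zeta,\kappa\tilde y)$ for one such $\varepsilon$. By Lemma 1(iii), its limit set is bounded below, in the order $\le_K$, by an equilibrium at which virus 1 is present.

If $\mathcal R_2\le1$, that equilibrium must be $E_1$, and the trajectory converges to $E_1$. If $\mathcal R_2>1$, the symmetric argument bounds the limit set above by an equilibrium at which virus 2 is present. The two bounds are ordered, so both are coexistence equilibria, and they coincide. The remaining case $\mathcal R_1\le1<\mathcal R_2$ is symmetric to the first. $\square$

### B. An inequality for reversible matrices

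Define two convex nondecreasing functions on $\mathbb R$, both bounded below by $w-1$:

$$\sigma(w)=\begin{cases}-4/27,&w\le2/3,\\ w^2(w-1),&2/3\le w\le1,\\ w-1,&w\ge1,\end{cases}\qquad\quad\sigma_+(w)=\max(1,w)^2(w-1).$$

**Lemma 5.** Let $P$ be stochastic, with $\pi_iP_{ij}=\pi_jP_{ji}$ for some $\pi\gg0$. For every $u\gg0$,

$$\sum_i\pi_iu_i^3\,\sigma\big((Pu)_i/u_i\big)\le0,$$

and the same holds with $\sigma_+$ in place of $\sigma$.

*Proof:* By Jensen's inequality and symmetry, the sum is at most

$$\tfrac12\sum_{i,j}\pi_iP_{ij}\big[u_i^3\sigma(u_j/u_i)+u_j^3\sigma(u_i/u_j)\big].$$

Let $u_i\le u_j$. Since $\sigma(w)\le w^2(w-1)$ on $[0,1]$, the bracket is at most $u_i^2(u_j-u_i)+u_i^2(u_i-u_j)=0$. For $\sigma_+$ it equals $u_j^2(u_j-u_i)+u_j^2(u_i-u_j)=0$. $\square$

With $w-1$ in place of $\sigma$, this is the inequality behind [8], [9]. That choice would require $e\ge F-1$ in the argument below, which no proportional law with positive gain satisfies. Skew-symmetric kernels that are convex in one variable also occur in the theory of monotone operators [15].

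We apply Lemma 5 to networks for which there are $N_i,c_i^k>0$ with

$$N_ib_{ij}^k/c_i^k=N_jb_{ji}^k/c_j^k\qquad\text{for all }i,j,k. \tag{9}$$

Reciprocity is the case $c_i^k=\delta_i^k$. Condition (9) is inherited by every $\Sigma_\tau$.

Consider a coexistence equilibrium of some $\Sigma_\tau$ with $\lambda(J)\ge0$. Write the right Perron vector of $\hat J$ as $(\phi,\psi)=(Xu,Yv)$, so that $\theta_i=(\phi_i-\psi_i)/s_i$. Put

$$F_i=\frac{\delta_i^1+h_i^1(x_i)}{c_i^1},\qquad G_i=\frac{\delta_i^2+h_i^2(y_i)}{c_i^2},$$

$$U_i=x_i^2u_i^3F_i\,\sigma(1+e_i+\theta_i/u_i),\qquad V_i=y_i^2v_i^3G_i\,\sigma(1+d_i-\theta_i/v_i).$$

**Lemma 6.** In this situation the following hold.

(i) $\sum_i(N_i/s_i)(U_i+V_i)\le0$. This remains true if $\sigma_+$ is used in the definition of $V_i$.

(ii) If $\theta\le0$, then $\lambda(J)=0$, all $e_i$ and $d_i$ vanish, and $x$ and $y$ are proportional.

*Proof:* By Lemma 2, the quantities (4) are nonnegative. The matrix $P$ is reversible with respect to

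$$\pi_i=N_ix_i(B^1x)_i/c_i^1=N_ix_i^2F_i/s_i.$$

Lemma 5 and the monotonicity of $\sigma$ give $\sum_i(N_i/s_i)U_i\le0$. The same argument applies to $Q$ and $V_i$, with either kernel. This proves (i).

If $\theta\le0$, then $(Qv)_i\ge(1+d_i)v_i-\theta_i\ge v_i$. Since $Q$ is stochastic and irreducible, $v$ is constant and equality holds throughout. Thus $d=0$, $\theta=0$ and $\lambda(J)=0$. Likewise $u$ is constant and $e=0$. Finally, $\theta=0$ says that $x_iu_i=y_iv_i$ for all $i$. $\square$

### C. The exact criteria

**Theorem 1.** A law is safe if and only if it satisfies (C). More precisely:

(i) If the network is reciprocal and nondegenerate, and each of the $2n$ laws $h_i^k/\delta_i^k$ satisfies (C), then (2) is monostable. The laws may all be different.

(ii) If $g$ violates (C), there is $\gamma\in(0,1)$ with the following property. For every $m\ge1$, some nondegenerate reciprocal network with $2m$ nodes and unit healing rates is monostable without control, but has at least $2^m$ exponentially stable equilibria when $g(\gamma\,\cdot)$ is applied to virus 1 at $m$ of its nodes.

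*Proof:* (Part (i)) Whenever $F\ge1$ and $e\geq0$ satisfy (3) for all $w\in[0,1]$, we have

$$F\sigma(w)\ge w-1-e\qquad\text{for all }w\in\mathbb R. \tag{10}$$

For $w\ge1$ this follows from $F\ge1$. On $[2/3,1]$ it is (3). For $w<2/3$ it follows from the case $w=2/3$.

Take $c_i^k=\delta_i^k$, and consider a coexistence equilibrium of some $\Sigma_\tau$ with $\lambda(J)\ge0$. By (10), $U_i\ge\phi_i^2\theta_i$ and $V_i\ge-\psi_i^2\theta_i$. Lemma 6(i) gives

$$0\ge\sum_i\frac{N_i}{s_i}(\phi_i^2-\psi_i^2)\theta_i=\sum_iN_i(\phi_i+\psi_i)\theta_i^2.$$

Hence $\theta=0$, and Lemma 6(ii) gives $\lambda(J)=0$.

It remains to exclude this case when $\tau=1$. Since $e_i=d_i=0$, condition (C) forces $F_i=G_i=1$, so all controls vanish at the equilibrium. Since $x$ and $y$ are proportional, $x+y$ then solves both uncontrolled single virus equilibrium equations. This gives $\bar x=\bar y$, contrary to nondegeneracy. Lemma 4 completes the proof of (i).

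(Part (ii)) By continuity, (3) fails at some $(z_0,w)$ with $0<z_0<1$. For $z\in(z_0,1)$ put $\gamma=z_0/z$. The values of $F$ and $e$ for $g(\gamma\,\cdot)$ at $z$ equal those for $g$ at $z_0$. As $z\uparrow1$ with these values fixed, the two sides of (C$_1$) tend to the two sides of (3). Thus $g(\gamma\,\cdot)$ violates (C$_1$) when $z$ is near $1$, and Proposition 1 applies. The uncontrolled network is monostable by part (i).

The equivalence follows, because $g(\gamma\,\cdot)$ satisfies (C) for all $\gamma\in[0,1]$ whenever $g$ does. $\square$

**Corollary 1.** The law $g(z)=\alpha z$, $\alpha\ge0$, is safe if and only if

$$\alpha\le\alpha^*=\frac{51+5\sqrt{145}}{16}\approx6.9505.$$

A law with $g'(z)=0<g(z)$ at some $z\in(0,1)$ is not safe, and it also violates (C$_1$).

*Proof:* For the proportional law, $e=1-1/F$ and $F$ ranges over $[1,1+\alpha]$. Condition (C) becomes

$$45F-27-2F^2\ge2\sqrt{F(F+3)^3}.$$

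The difference of the squares of the two sides is $-27(F-1)(8F^2-67F+27)$. For $F\ge1$ this is nonnegative exactly when $F\le F^*=(67+5\sqrt{145})/16$. The left side is positive on $[1,F^*]$, and $F^*=1+\alpha^*$. The last assertion follows from the observation after (C$_1$). $\square$

When only one virus is controlled, as in the examples of [1], the exact condition on the unattenuated laws is (C$_1$).

**Theorem 2.** Consider nondegenerate reciprocal networks with $h_i^2=0$ for all $i$.

(i) If every $h_i^1/\delta_i^1$ satisfies (C$_1$), then (2) is monostable. In particular, (C$_1$) for a law $g$ is necessary and sufficient for monostability on all these networks under all choices $h_i^1\in\{0,\delta_i^1g\}$.

(ii) If the row sums of $(D^1)^{-1}B^1$ are at most $4F^*\approx31.8$, then (2) is monostable for all proportional laws $h_i^1(z)=\alpha_iz$ with $\alpha_i\ge0$.

*Proof:* (Part (i)) Necessity is Proposition 1. For sufficiency, consider a coexistence equilibrium of some $\Sigma_\tau$ with $\lambda(J)\ge0$. Take $c_i^k=\delta_i^k$ and use $\sigma_+$ in $V_i$. Fix a node and omit its index; here $G=1$ and $d=0$.

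If $\theta\ge0$, then $U+V\ge(\phi^2-\psi^2)\theta$, which is positive unless $\theta=0$.

If $\theta<0$, put $r=-\theta/u$ and $w=1+e-r$. Since $y(v-\theta)=\phi-(s+y)\theta=u[x+(1-x)r]$,

$$U+V=u^3\big\{x^2F\sigma(w)+r[x+(1-x)r]^2\big\}.$$

This is nonnegative for $w\ge1$, and for $2/3\le w\le1$ by (C$_1$). As $w$ decreases below $2/3$, the first term in braces is constant and the second increases.

Thus every $U_i+V_i$ is nonnegative, and Lemma 6(i) forces $\theta\le0$. Lemmas 6(ii) and 4 now finish the argument as in Theorem 1.

(Part (ii)) The argument above uses (C$_1$) only at values $z=x_i$ attained at coexistence equilibria of the systems $\Sigma_\tau$. The equilibrium equation gives $zF\le4F^*(1-z)$, and hence $z^2F\le F^*$.

If $F\le F^*$, then (3) holds and implies (C$_1$). Otherwise $e>1-1/F^*$, and (3) for the pair $(F^*,1-1/F^*)$ gives

$$z^2Fw^2(1-w)\le F^*w^2(1-w)\le r.$$

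This suffices when $r\ge1$. When $r<1$, the right side of (C$_1$) is at least

$$r^3\ge1-3(1-r)\ge1-F^*(1-r)\ge F^*(r-e)=F^*(1-w),$$

which again suffices. $\square$

Part (ii) shows that large infection rates, as in Section III-A, are needed for proportional control of one virus to create multistability on a nondegenerate reciprocal network.

### D. Coordinated feedback

The counterexamples of Proposition 1 combine controlled and uncontrolled nodes. Coordinating the laws removes the gain limit, and it also compensates for some departures from reciprocity.

**Theorem 3.** Suppose that (9) holds and that at least one law has positive derivative on $(0,1)$. Suppose also that each pair $(i,k)$ satisfies one of the following:

(a) $h_i^k$ is concave and $\delta_i^k+h_i^k(1)=c_i^k$;

(b) $h_i^k(z)=\alpha_i^kz$ and $\delta_i^k\le c_i^k\le\delta_i^k+\alpha_i^k\le\frac{27}4c_i^k$.

Then (2) is monostable.

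*Proof:* Each function $F(z)=(\delta_i^k+h_i^k(z))/c_i^k$ is concave, with $1\le F(1)\le27/4$. Hence

$$(1-z)F'(z)\ge1-F(z). \tag{11}$$

At a point where $F>1$ we are in case (b), so $e=1-F(0)/F\ge1-1/F$. Since $27/4<F^*$, inequality (10) holds wherever $F\ge1$.

Suppose that a coexistence equilibrium of some $\Sigma_\tau$ has $\lambda(J)\ge0$. Fix a node with $\theta>0$, omit its index, and put $\mu=\min(\theta,v)$.

We first bound $V$. The inequality $V\ge-\psi^2\theta$ follows from (10) if $G\ge1$, and from $\sigma(w)\ge w-1$ if $G<1$. Also $V\ge-\psi^2v$, since $G\le27/4$ and $\sigma\ge-4/27$. Thus $V\ge-\psi^2\mu$.

Next, $U\ge\phi^2\mu$. For $F\ge1$ this follows from (10). For $F<1$, note that $\phi=s\theta+yv\ge(1-x)\mu$. By (11),

$$U=\phi^2\big(F'(x)\phi+F\theta\big)\ge\phi^2\big((1-F)\mu+F\mu\big)=\phi^2\mu.$$

Therefore $U+V\ge(\phi^2-\psi^2)\mu>0$. Exchanging the viruses gives $U+V>0$ at nodes with $\theta<0$. At nodes with $\theta=0$, both terms are nonnegative.

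Lemma 6 now forces $\theta=0$ and $e=d=0$, which contradicts the positive derivative. So $\lambda(J)<0$ at every coexistence equilibrium of every $\Sigma_\tau$, and Lemma 4 applies. $\square$

Three applications follow.

*A common concave law.* On a reciprocal network, let $h_i^k=\delta_i^kg^k$, where $g^1,g^2$ are concave and one of them has positive derivative on $(0,1)$. Case (a) applies with $c_i^k=\delta_i^k(1+g^k(1))$, however large the gains are.

*Heterogeneous healing rates.* Let $B^1$ and $B^2$ be symmetric, with arbitrary healing rates. Such a network can be multistable without control. To see this, take zero laws in Proposition 2 and multiply the equations by positive constants that make the matrices symmetric. This preserves the equilibria and, since $\hat J$ is Metzler, their exponential stability. Now apply $h_i^k(z)=\alpha^kz$ with

$$\alpha^k\ge\max_i\delta_i^k-\min_i\delta_i^k,\qquad\alpha^1+\alpha^2>0.$$

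Case (b) holds with $c_i^k=\alpha^k+\min_j\delta_j^k$, so the closed loop is monostable. These gains are independent of the graphs, their size and the infection rates.

*The first two-population example of [1].* It has unit healing rates, one symmetric infection matrix, and one whose off-diagonal entries have ratio $1.885/0.885<2.13$. Take $c_i^2=1$ and scale $c^1$ in (9) so that $\max_ic_i^1=1+\alpha$. Case (b) gives monostability for every gain $\alpha\ge1.13$, whichever matrix belongs to the controlled virus.

Finally, we extend the behavior of (1) to networks.

**Corollary 2.** Consider a reciprocal network with $\mathcal R_2<1$ in the absence of control. Apply $h_i^k(z)=\alpha^k\delta_i^kz$ with $\alpha^1,\alpha^2\ge0$. There is $\bar\alpha\in(0,\infty)$, independent of $\alpha^2$, such that every trajectory with both viruses present converges to $E_1$ if $\alpha^1\le\bar\alpha$, and to a unique coexistence equilibrium if $\alpha^1>\bar\alpha$. This equilibrium tends to $E_1$ as $\alpha^1\downarrow\bar\alpha$.

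*Proof:* The network is nondegenerate because $\mathcal R_2\ne1$. The system is monostable at zero gains by Theorem 1, and at all other gains by Theorem 3. In particular, $\mathcal R_1>1$ without control. This persists, because $\mathcal R_1$ is independent of $\alpha^1$ and raising $\alpha^2$ lowers $\tilde y$.

By Lemma 1 and the implicit function theorem, $\tilde x$ is continuous and strictly decreasing in $\alpha^1$. It tends to zero, since $\alpha^1\delta_i^1\tilde x_i^2\le\sum_jb^1_{ij}$. Hence $\mathcal R_2$ increases strictly and continuously towards $\rho((D^2)^{-1}B^2)>1$. It equals $1$ at a unique gain $\bar\alpha$, which does not depend on $\alpha^2$.

As $\alpha^1\downarrow\bar\alpha$, every limit point of the coexistence equilibria is an equilibrium satisfying the first identity in (7). That identity excludes the disease-free equilibrium and $E_2$. There is no coexistence equilibrium at $\bar\alpha$, so the limit is $E_1$. $\square$

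## V. Conclusion

On nondegenerate reciprocal networks, inequality (C) decides whether a decentralized feedback law preserves a unique outcome under arbitrary local attenuation. When it holds, the two invasion numbers determine the global dynamics. When it fails, the feedback can create exponentially many stable equilibria, and the obstruction already occurs with two populations. Coordinated proportional feedback has no such gain limit, and it can remove the multistability of undirected networks with heterogeneous healing rates.

The conditions of Theorem 3 are only shown to be sufficient, and an exact criterion for a nonconcave law used identically at every node remains to be found. Delayed measurements and time-varying networks are also outside the present argument.

## References

[1] S. Gracy, M. Ye, and B. D. O. Anderson, "On a class of decentralized feedback controllers for the networked bivirus SIS model," arXiv:2609.36799, 2026.

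[2] M. Ye, J. Liu, B. D. O. Anderson, and M. Cao, "Applications of the Poincaré–Hopf theorem: Epidemic models and Lotka–Volterra systems," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[3] M. Ye, B. D. O. Anderson, and J. Liu, "Convergence and equilibria analysis of a networked bivirus epidemic model," *SIAM J. Control Optim.*, vol. 60, 2022.

[4] F. D. Sahneh and C. Scoglio, "Competitive epidemic spreading over arbitrary multilayer networks," *Phys. Rev. E*, vol. 89, 062817, 2014.

[5] B. D. O. Anderson and M. Ye, "Equilibria analysis of a networked bivirus epidemic model using Poincaré–Hopf and manifold theory," arXiv:2210.11044.

[6] M. Ye, B. D. O. Anderson, A. Janson, S. Gracy, and K. H. Johansson, "Competitive epidemic networks with multiple survival-of-the-fittest outcomes," arXiv:2111.06538.

[7] V. Doshi, S. Mallick, and D. Y. Eun, "Convergence of bi-virus epidemic models with non-linear rates on networks: A monotone dynamical systems approach," arXiv:2210.05083.

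[8] X. He and W.-M. Ni, "Global dynamics of the Lotka–Volterra competition-diffusion system: Diffusion and spatial heterogeneity I," *Comm. Pure Appl. Math.*, vol. 69, pp. 981–1014, 2016.

[9] S. Chen, J. Shi, Z. Shuai, and Y. Wu, "Global dynamics of a Lotka–Volterra competition patch model," arXiv:2101.02265.

[10] X. Bai and F. Li, "Classification of global dynamics of competition models with nonlocal dispersals I: Symmetric kernels," arXiv:1704.02728.

[11] S. Fernández-Rincón and J. López-Gómez, "The Picone identity: A device to get optimal uniqueness results and global dynamics in population dynamics," arXiv:1911.05066.

[12] Q. Guo, X. He, and W.-M. Ni, "Global dynamics of a general Lotka–Volterra competition-diffusion system in heterogeneous environments," *Discrete Contin. Dyn. Syst.*, vol. 40, pp. 6547–6573, 2020.

[13] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.

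[14] M. G. Crandall and P. H. Rabinowitz, "Bifurcation from simple eigenvalues," *J. Funct. Anal.*, vol. 8, pp. 321–340, 1971.

[15] E. Krauss, "A representation of maximal monotone operators by saddle functions," *Rev. Roumaine Math. Pures Appl.*, vol. 30, 1985.
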